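# Damping Newton-type methods by affine-invariant Lipschitz constants: global convergence in two variables, failure in three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Newton method and Homeier's cubically convergent modification, with damping factors in $(0,1]$, for smooth maps of $\mathbb R^d$ with bounded inverse Jacobian and finite affine-invariant Lipschitz constant $\omega$. For $d=2$, an explicit factor depending only on $\omega$ and the Newton correction gives convergence from every starting vector. For $d\ge3$ we construct maps $F_L$ whose Newton corrections and affine-invariant derivatives are bounded independently of $L$, with a ball of starting vectors at distance about $2L$ from the root. From this ball, every iteration with factors at least $e^{-L/50}$ fails, and every damped iteration needs more than $e^{L/50}$ steps, whereas continuation needs $O(L)$. In particular, no fixed choice of parameters makes the restrictive monotonicity test globally convergent on this class. Finally, we compare the two methods when the Newton corrections and the affine-invariant third derivative are also bounded and the Jacobians have condition number at most $\kappa$. The damped modified method reduces the residual by the factor $\kappa$ in $O(\kappa^{1/2}\log\kappa)$ steps. The optimally damped Newton method can need $\kappa^{1-\delta}$ steps, in a dimension depending on $\delta>0$.

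*MSC:* 65H10; 65H20; 65Y20

*Keywords:* Newton method; Modified Newton method; Affine-invariant Newton technique; Natural level function; Global convergence; Lower bound

Nonlinear systems from boundary value problems, parameter estimation or quantum chemistry often have ill-conditioned Jacobians, and good starting vectors are rarely at hand. Since undamped Newton iterations can have attracting cycles (see, e.g., [12]), the step is usually damped. If one insists that the residual norm decrease, convergence can be proved, but the guaranteed damping factor is inversely proportional to the condition number.

The affine-invariant techniques of Deuflhard and coworkers [4–6,9] were designed to remove this dependence. They choose the factor from the Newton correction and an affine-invariant Lipschitz constant. They work well in practice, but their global theory is incomplete. Ascher and Osborne [2] found a cycle of length two for a line search of this type. Bock, Kostina and Schlöder [3] introduced a restrictive monotonicity test that excludes such cycles. To our knowledge, its global convergence has remained undecided. Potschka [11] proved convergence of backward step control, provided that its parameter is small enough for the given problem.

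Homeier [7] proposed applying these techniques to his modified Newton method. He also asked when, far from the root, one modified step can be worth more than two Newton steps. We address both points for maps with bounded inverse Jacobian and for damping factors in $(0,1]$. In the plane, the affine-invariant Lipschitz constant does determine a safe damping factor. From three variables on it does not, even together with bounds on all higher derivatives. The same construction shows that, among damped methods and in the worst case, the modified method is faster by an unbounded factor.

We call $F:\mathbb R^d\to\mathbb R^d$ *regular* if it is $C^\infty$ and its Jacobian $J$ is everywhere invertible with $\sup\|J^{-1}\|<\infty$. By Hadamard's theorem [10], a regular map is a diffeomorphism, so it has exactly one root $x^{(*)}$. Norms are Euclidean or induced by the Euclidean norm. We put

$$N(x)=-J(x)^{-1}F(x),\qquad \omega_k=\sup_x\|J(x)^{-1}F^{(k)}(x)\|,\quad k=0,2,3,\dots \tag{1}$$

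Thus $\omega_0$ bounds the Newton correction $N$. We write $\omega=\omega_2$ for the affine-invariant Lipschitz constant in its local form, and $h(x)=\omega\|N(x)\|$. None of these quantities changes when $F$ is multiplied by an invertible matrix.

The following local result is known [7]:

**Theorem 1.** *Let $F$ be regular. Then the iteration $x\mapsto x-J(x+N(x)/2)^{-1}F(x)$ converges cubically from all starting vectors sufficiently close to $x^{(*)}$.*

The damped versions of both methods are given by

$$z=x+\theta\lambda N(x),\qquad \Delta=-\lambda J(z)^{-1}F(x),\qquad x^+=x+\Delta,\qquad 0<\lambda\le1. \tag{2}$$

Here $\theta=0$ is a Newton step and $\theta=1/2$ is a modified step. A *damped iteration* is any finite or infinite sequence of such steps. Both $\lambda$ and $\theta$ may change from step to step.

Geometrically, the *Newton path* $\tau\mapsto F^{-1}(\tau F(x))$ leads from $x$ to the root as $\tau$ decreases from 1 to 0. The two steps (2) are the Euler and the explicit midpoint approximation of the point $\tau=1-\lambda$. The next step follows the path through $x^+$, so errors across the paths are never corrected.

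Gronwall's inequality along a segment gives

$$\big\|\big(J(x)^{-1}J(x+\xi)\big)^{\pm1}-I\big\|\le e^{\omega\|\xi\|}-1 . \tag{3}$$

In particular, the usual two-point Lipschitz constants on segments of bounded length are controlled by $\omega$.

**Lemma 1.** *Let $F$ be regular, $\omega<\infty$, $N=N(x)$ and $\ell=\lambda h(x)\le1/10$. Then, for $0\le t\le1$,*

$$\|\Delta-\lambda N\|\le0.52\,\ell\lambda\|N\|, \tag{4}$$

$$\|N(x+t\Delta)-(1-t\lambda)N\|\le\tfrac54\,\ell\,(1-t\lambda+\lambda)\|N\|. \tag{5}$$

**Proof.** We may assume $\omega>0$. Since $\Delta=\lambda J(z)^{-1}J(x)N$ and $e^{\ell/2}-1\le0.52\ell$, (3) implies (4). Hence $r=\omega\|\Delta\|\le1.052\ell$. Integrating (3), we find $-J(x)^{-1}F(x+t\Delta)=(1-t\lambda)N+E$ with

$$\|E\|\le0.52\,\ell\lambda\|N\|+(e^r-1-r)/\omega\le1.1\,\ell\lambda\|N\|.$$

Multiplication by $J(x+t\Delta)^{-1}J(x)$, which is within $1.12\ell$ of $I$, gives (5). □

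We begin with the positive result.

**Theorem 2.** *Let $F:\mathbb R^2\to\mathbb R^2$ be regular with $\omega<\infty$. Then every infinite damped iteration with*

$$\lambda=\min\{1,(10h(x))^{-2}\} \tag{6}$$

*converges to $x^{(*)}$, whatever the starting vector. Eventually $\lambda=1$, so the convergence is quadratic for the Newton method and cubic for the modified method.*

**Proof.** The rule gives $\ell\le1/10$. Suppose that $h\le1/2$ at some iterate. Then $\lambda\ge1/25$, and (5) yields

$$\|N(x^+)\|\le(1-\lambda+\tfrac54\lambda h)\|N\|\le(1-\tfrac38\lambda)\|N\|.$$

From then on the corrections decrease geometrically, and all assertions follow. It remains to exclude that $h>1/2$ at all iterates.

Put $\rho=|\det J|$. Regularity implies $\rho\ge\rho_0>0$. We use the weighted arc length

$$V(x)=\int_{\text{Newton path from }x\text{ to }x^{(*)}}\rho\,\mathrm ds\ \ge0. \tag{7}$$

Away from the root let $T=N/\|N\|$, let $n$ be a unit normal to $T$, and let $\alpha$ be the one-form $\rho\langle T,\mathrm dx\rangle$. With $\Gamma=J^{-1}F''$, differentiation of $JN=-F$ gives $DN\,\xi=-\xi-\Gamma(N,\xi)$. Therefore

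$$\mathrm d\alpha(T,n)=\rho\langle DT\,T,n\rangle-\partial_n\rho=-\rho\big(\langle\Gamma(T,T),n\rangle+\operatorname{tr}\Gamma(n,\cdot)\big).$$

In the coordinates $y=F(x)$, this means $\mathrm d\alpha=f\,\mathrm dy_1\wedge\mathrm dy_2$ with $|f|\le3\omega$.

In these coordinates $V=-\int_0^1\alpha_{\tau y}(y)\,\mathrm d\tau$. Near $y=0$ the form $\alpha$ is bounded and its derivatives are $O(1/\|y\|)$. For $y\ne0$ we may thus differentiate under the integral and integrate by parts, as in the proof of the Poincaré lemma:

$$\mathrm dV_y=-\alpha_y-\int_0^1\tau\,\mathrm d\alpha_{\tau y}(\cdot\,,y)\,\mathrm d\tau .$$

Since $|\det(J\xi,y)|=\rho\|N\|\,|\det(\xi,T)|$, we obtain in the original coordinates

$$\big|\mathrm dV(\xi)+\rho\langle T,\xi\rangle\big|\le\tfrac32\,h\rho\,|\det(\xi,T)|. \tag{8}$$

Now let $h=h(x)>1/2$. Then $\lambda<1/25$ and $\ell=1/(100h)<1/50$. By (4) and (5), at every point $x'$ of the segment $[x,x^+]$ we have $0<h(x')\le1.03h$, and the angle between $\Delta$ and $T(x')$ is acute with sine at most $2\ell$. Hence (8) gives

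$$V(x^+)-V(x)\le-(0.99-3.1\,h\ell)\rho_0\|\Delta\|\le-0.9\,\rho_0\|\Delta\|.$$

If $h>1/2$ at all iterates, the steps are therefore summable. The iterates then converge to a point with $h\ge1/2$. Near such a point, (4) and (6) bound $\|\Delta\|$ away from zero, a contradiction. □

The proof uses that a single area form controls all displacements across the Newton paths, as in the Bendixson–Dulac criterion. Our main result shows that the restriction to the plane is essential.

**Theorem 3.** *Let $d\ge3$. For all sufficiently large $L$ there is a regular map $F_L:\mathbb R^d\to\mathbb R^d$ with root $0$, such that $\sup\|J^{-1}\|$ and each of $\omega_0,\omega_2,\omega_3,\dots$ are bounded independently of $L$, and such that every damped iteration with $\|x^{(0)}-2Le_1\|<1$ has the following properties.*

*(a) If all damping factors are at least $e^{-L/50}$, the iterates remain bounded and never enter the unit ball.*

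*(b) Whatever the damping factors, $\|x^{(n)}\|>1$ for all $n\le e^{L/50}$.*

Here $e_1$ is the first unit vector. The factors may be chosen with memory, at random, or with complete knowledge of $F_L$.

We give the construction for every odd $d\ge3$ and a parameter $a\ge4$, since it will be used twice. Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. For a constant $M\ge10$, chosen below, put

$$\begin{aligned}
\chi(t)&=1-\psi(t-M),\\
\varphi(t)&=a\int_{-\infty}^t\psi(r-M)\,\psi(L+1-r)\,\mathrm dr,\\
\eta(t)&=L^{-3}\psi(t-M)\int_t^\infty(r-t)\,\psi(L-2-r)\,\mathrm dr .
\end{aligned} \tag{9}$$

The function $\varphi$ vanishes for $t\le M$, has slope $a$ on $[M+1,L]$, is constant for $t\ge L+1$, and lies between $0$ and $aL$. The function $\eta\ge0$ vanishes outside $[M,L-2]$. It and each of its derivatives are $O(1/L)$, and $\eta''(t)=L^{-3}\psi(L-2-t)$ for $t\ge M+1$. With indices modulo $d$, the components of $F=F_L$ are

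$$F_j(x)=e^{\varphi(x_{j-1})}\sinh y_j,\qquad y_j=x_j+\chi(x_{j-2})\,\eta(x_{j-1}). \tag{10}$$

Let $D_j=e^{\varphi(x_{j-1})}\cosh y_j\ge1$. Then

$$J=\operatorname{diag}(D_j)\,\big(I+S+O(1/L)\big),$$

where the only nonzero entries of $S$ are $S_{j,j-1}=\varphi'(x_{j-1})\tanh y_j$. As $d$ is odd, $\det(I+S)=1+\prod_jS_{j,j-1}$. The product vanishes unless all $x_j>M$, and then it is nonnegative. Hence $\det(I+S)\ge1$, and for large $L$ the second factor of $J$ has a uniformly bounded inverse.

Every partial derivative of $F_j$, including $F_j$ itself, is bounded by a constant times $D_j$. Thus $F$ is regular, $F(0)=0$, and $\sup\|J^{-1}\|$ and all $\omega_k$ are bounded independently of $L$. Since $D_j\le e^{aL}+|F_j|$, we also have

$$\operatorname{cond}J(x)\le C\big(e^{aL}+\|F(x)\|\big). \tag{11}$$

Here and in Lemma 2, $C$ and the $O$-constants may depend on $a$ and $d$, but not on $L$ or on the iteration.

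The coordinates of (10) take turns in being large, much like the species in the model of May and Leonard [8]. While $x_i$ runs down from $L$, the surface $y_{i+1}=0$ repels the Newton paths. The function $\eta$ bends this surface slightly, so that all steps err to the same side. The error is amplified until $x_{i+1}$ exceeds $L$, and the process starts again.

**Lemma 2.** *Consider one of two cases.*

*Case 1: $a=4$, $d=3$, $p=2$, $\beta=1/25$, both kinds of step are allowed, and $\|x^{(0)}-2Le_1\|<1$.*

*Case 2: $a>4$, $d$ is odd and sufficiently large in terms of $a$, $p=1$, $\beta=a-4$, only Newton steps are used, and $x^{(0)}=2Le_1$.*

*For a suitable $M=M(a)$ and all large $L$, the following holds. If a damped iteration for (10) satisfies*

$$\sum\lambda^{p+1}\ge e^{-\beta L}\quad\text{for every run of consecutive steps with }\sum\lambda\ge1, \tag{12}$$

*then all its iterates satisfy $1<\|x\|\le CL$ and $\|F(x)\|>1$.*

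**Proof.** Write $(u,v,w)=(x_i,x_{i+1},x_{i+2})$. Where all coordinates other than $u,v$ are less than $M$, the system reduces to

$$F_i=\sinh u,\quad F_{i+1}=e^{\varphi(u)}\sinh(v+\eta(u)),\quad F_{i+2}=e^{\varphi(v)}\sinh(w+\chi(u)\eta(v)), \tag{13}$$

and $F_j=\sinh x_j$ for the remaining indices.

After division of its rows by $D_j$, the Jacobian of this reduced system consists of an identity block and a unit triangular $3\times3$ block with entries bounded by $a+1$. Moreover, $\log D_j$ has Lipschitz constant at most $a+3$ in the maximum norm. Hence there is $K\ge2$, depending only on $a$, such that $\|N\|_\infty\le K$ and $\|\Delta\|_\infty\le K\lambda$ for the reduced system. Put $B=2K$ and $M=3K+10$. If $|x_j|\le B$ for $j\ne i,i+1$, then (13) is valid near the segment $[x,z]$, and the step for $F$ is the step for (13).

We first record two estimates. If $F_j=e^{\varphi(x_{j-1})}\sinh x_j$ near $[x,z]$, then

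$$\begin{aligned}
z_j&=x_j-\theta\lambda\big(1+\varphi'(x_{j-1})N_{j-1}\big)\tanh x_j,\\
\Delta_j&=-\varphi'(z_{j-1})\Delta_{j-1}\tanh z_j-\lambda e^{\varphi(x_{j-1})-\varphi(z_{j-1})}\frac{\sinh x_j}{\cosh z_j}.
\end{aligned} \tag{14}$$

Consequently, with $C_1$ depending only on $a$,

$$|x_j^+|\le e^{C_1\lambda}|x_j|\qquad\text{if }|x_j|\le B. \tag{15}$$

We call $x_j$ *free* if, in addition, $\varphi(x_{j-1})$ is constant near $[x,z]$. Then $\Delta_j=-\lambda q\tanh x_j$ with $q=\cosh x_j/\cosh z_j\in[1,e^{1/2}]$. Since $e^{1/2}+1/3<2$, this gives $|x_j^+|\le|x_j|-\frac\lambda3\tanh|x_j|$. By concavity of $\log\sinh$,

$$\sinh|x_j^+|\le e^{-\lambda/3}\sinh|x_j|. \tag{16}$$

We say that *phase* $i$ begins at an iterate with $u\ge5L/4$ and all other coordinates of modulus at most $B$. It ends at the first iterate with $u\le B$. Phase 1 begins at $x^{(0)}$. We show by induction that the coordinates other than $u,v$ remain in $[-B,B]$ during phase $i$, and that phase $i+1$ begins where phase $i$ ends.

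During the phase, all coordinates other than $v,w$ are free. In particular $z_i=u-\sigma$ and $u^+=u-s$, where

$$\sigma=\theta\lambda\tanh u,\qquad s=\frac{\lambda\sinh u}{\cosh(u-\sigma)},\qquad \frac\lambda2\le s<2\lambda .$$

We divide the steps into four stages according to the value of $u$ at which they start. The steps after the first stage have $\sum\lambda\le3L$, and we shall see that (14) applies to $w$ in all of them.

*Stage 1: $u>L+2$.* Here $v$ and $w$ are free as well. This stage has $\sum\lambda\ge L/8-1$. By (16), it multiplies $\sinh|x_j|$ by a factor $O(e^{-L/24})$ for every $j\ne i$.

*Stage 2: $L<u\le L+2$.* Here $\sum\lambda\le8$, estimate (15) applies to $v$, and $w$ stays free. Let $\zeta$ be the value of $|v|$ at the end of this stage. We claim that

$$\zeta=o(L^{-3}e^{-\beta L}). \tag{17}$$

In Case 1 this holds because $\zeta=O(e^{-L/24})$. In Case 2 we have $\zeta=0$ in the first $d-1$ phases, since (14) preserves $x_j=0$. In a later phase, the present coordinate $v$ played the role of $u$ in phase $i+1-d$ and left it with modulus at most $B$. It was then free during $d-3$ complete phases, and played the role of $w$ in phase $i-1$. Thus

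$$\zeta\le C\exp\big(-(d-3)L/24+3C_1L\big).$$

Since $C_1$ does not depend on $d$, we can require $(d-3)/24\ge3C_1+a$. This gives (17).

*Stage 3: $M+3\le u\le L$.* Put $y=v+\eta(u)$, and let $\tilde y$ be the same expression at $z$. Initially $u>L-2$, so $|y|=\zeta$. Since $\varphi'=a$ on $[u-s,u]$, the second equation of (13) gives

$$\begin{aligned}
\tilde y&=y+\mu\tanh y+k_1,\qquad \mu=\sigma(a-\coth u),\\
y^+&=y+as\tanh\tilde y-\lambda e^{a\sigma}\frac{\sinh y}{\cosh\tilde y}+k_2 .
\end{aligned} \tag{18}$$

Here, with $g(r)=\eta(u-r)$,

$$k_1=g(\sigma)-g(0)-\sigma g'(0),\qquad k_2=g(s)-g(0)-sg'(\sigma).$$

On $[0,2]$ the function $g''$ is nonnegative and nondecreasing, and $s/2\ge\sigma$. Hence $k_1\ge0$ and

$$k_2\ge s\big(g'(s/2)-g'(\sigma)\big)\ge s(s/2-\sigma)\,g''(0).$$

For $\theta=0$ we have $s/2-\sigma\ge\lambda/4$. For $\theta=1/2$ we have

$$\frac s2-\sigma=\sigma\Big(\frac{\cosh u}{\cosh(u-\sigma)}-1\Big)\ge\sigma^2\tanh(u-\sigma)\ge\frac{\lambda^2}5 .$$

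Thus $k_2\ge0$ throughout the stage, and

$$k_2\ge\tfrac1{10}L^{-3}\lambda^{p+1}\qquad\text{if }u\le L-3. \tag{19}$$

Next we check that $\lambda e^{a\sigma}\le2s(1+\mu)$. For $\theta=0$ this is $\lambda\le2s$. For $\theta=1/2$ we have $a=4$, and $u\ge10$ gives $\lambda/s\le1.01e^{-\sigma}$ and $\mu\ge2.99\sigma$. The inequality $1.01e^{3\sigma}\le2(1+2.99\sigma)$ holds at $\sigma=0$ and at $\sigma=1/2$, and hence in between by convexity.

If $y\ge0$, then $\tilde y\ge y$ and $\sinh\tilde y\ge(1+\mu)\sinh y$. The subtracted term in (18) is therefore at most $2s\tanh\tilde y$, so that

$$y^+\ge y+(a-2)s\tanh y+k_2\qquad(y\ge0). \tag{20}$$

If $y<0$, then $\tanh\tilde y\ge(1+\mu)y$, and (18) gives $y^+\ge(1+C\lambda)y+k_2$.

The steps starting in $[L-7,L]$ have $\sum\lambda\le18$. During these steps the negative part of $y$ is thus $O(\zeta)$, and after them $y\ge\sum k_2-O(\zeta)$. The steps starting in $[L-7,L-3]$ have $\sum s>2$, and hence $\sum\lambda>1$. By (12), (17) and (19), we then have

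$$y\ge\tfrac1{20}L^{-3}e^{-\beta L}.$$

From here on, (20) shows that $y$ increases and that $\sinh y^+\ge(1+(a-2)s)\sinh y$. Put $b=a-5/2$, and choose $s_0\in(0,1)$ with $1+(a-2)s\ge e^{bs}$ for $0\le s\le s_0$. By (19), a single step with $s>s_0$ produces $y^+\ge c_0L^{-3}$, where $c_0=s_0^3/80$. Every other step multiplies $\sinh y$ by at least $e^{bs}$. Therefore $y$ reaches $c_0L^{-3}$ while $u$ decreases by at most $\beta L/b+O(1)$.

Every step multiplies $\sinh y$ by at least $e^{s/2}$. After a further decrease of $u$ by $O(\log L)$, we thus have $\tanh y\ge b/(a-2)$, and from then on $y^+\ge y+bs$. In both cases $b-\beta\ge1.46$. Hence all this takes place within Stage 3, and at its end

$$v\ge(b-\beta)L-O(\log L)\ge1.4L .$$

We still have to control $w$ in this stage. Since $\chi(u)=0$ near $[x,z]$, (14) applies to $w$. If $\varphi'(z_{i+1})\ne0$, then $y\ge v>M-K>10$, and the estimate leading to (20) gives

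$$\Delta_{i+1}\ge s\big((a-2)\tanh y-\sup|\eta'|\big)>0.$$

Thus $\varphi'(z_{i+1})\Delta_{i+1}\ge0$ in every step. If $|w|\ge K$, then $z_{i+2}$ has the sign of $w$, so $\Delta_{i+2}$ has the opposite sign and $|w^+|\le|w|$. If $|w|<K$, then $|w^+|\le2K$. Hence $|w|\le B$ persists.

*Stage 4: $B<u<M+3$.* Here $\sum\lambda=O(1)$. So $v$ changes by $O(1)$ and remains above $5L/4$, and $w$ is free. At the end $0<u\le B$, and phase $i+1$ begins.

This completes the induction. Every iterate has a coordinate $u>B\ge4$ with $F_i=\sinh u$, which gives both lower bounds. The upper bound follows since $u$ decreases and $|v|\le B+3KL$ in each phase. □

**Proof of Theorem 3.** For $d=3$ use Case 1. If all factors are at least $e^{-L/50}$, a run with $\sum\lambda\ge1$ has $\sum\lambda^3\ge e^{-L/25}$. This proves (a). By Hölder's inequality, a run of at most $n$ steps with $\sum\lambda\ge1$ has $\sum\lambda^{p+1}\ge n^{-p}$. Applying Lemma 2 to the first $n\le e^{L/50}$ steps proves (b). For $d>3$, append the components $\sinh x_j$, $j>3$. The new coordinates are free and do not affect the first three. □

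We now apply Theorem 3 to three well-known strategies. Put

$$R(\lambda)=\big\|J(x)^{-1}\big(F(x^+)-(1-\lambda)F(x)\big)\big\|.$$

By (3), $R(\lambda)\le C\lambda^2\|N\|^2$ for both kinds of step, where $C$ depends only on $\omega_0$ and $\omega$.

The first example is the natural monotonicity test [4–6]. It accepts a step if $\|J(x)^{-1}F(x^+)\|\le(1-\gamma\lambda)\|N\|$, with a fixed $\gamma\in[0,1)$. Every $\lambda\le(1-\gamma)/(C\omega_0)$ passes. Thus backtracking by a fixed ratio returns factors that are bounded below independently of $L$. This holds for the trial value 1, and also for trial values $\min\{1,c/(\hat\omega\|N\|)\}$ with a fixed $c>0$ and a local Lipschitz estimate $\hat\omega=O(\omega)$.

The second example is the restrictive monotonicity test [3]. It selects $\lambda<1$ only if $2R(\lambda)/(\lambda\|N\|)$ lies in a prescribed interval $[\gamma_1,\gamma_2]$ with $\gamma_1>0$. Hence $\lambda\ge\min\{1,\gamma_1/(2C\omega_0)\}$.

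The third example is backward step control [11]. Here a factor $\lambda<1$ satisfies $\lambda\|N(x^+)-N(x)\|=H$, so that $\lambda\ge H/(2\omega_0)$.

In each example, for every fixed choice of the parameters, the iteration fails on $F_L$ for large $L$ from a whole ball of starting vectors. This holds for the Newton method and for the modified method. It is consistent with [11], and shows that the admissible size of $H$ cannot be bounded below in terms of the constants (1). Strategies that monitor one fixed norm of the residual can converge, but by part (b) they take exponentially many steps.

The maps $F_L$ are nevertheless easy to solve by standard continuation [1,6], which keeps returning to the first Newton path. Put $c=\min\{\frac12,1/(20\omega\omega_0)\}$ and $\tau_n=(1-c)^n$. Obtain $x^{(n+1)}$ from $x^{(n)}$ by one undamped step of either method for the function

$$F-\tau_{n+1}F(x^{(0)})=(1-c)\big(F-\tau_nF(x^{(0)})\big)+cF .$$

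If the function $F-\tau_nF(x^{(0)})$ has $h\le1/20$ at $x^{(n)}$, as it does for $n=0$, then the new function has $h\le1/10$ there. By (5), it has $h\le1/80$ at $x^{(n+1)}$. For $F$ itself we get

$$h(x^{(n)})\le\tfrac1{20}+\omega\tau_n\sup\|J^{-1}\|\,\|F(x^{(0)})\| .$$

In Theorem 3 we have $\|F(x^{(0)})\|=O(e^{4L})$. After $O(L)$ steps, therefore, $h\le1/10$ and the undamped iteration converges. This procedure is affine invariant as well.

Finally, we compare the costs of the two damped methods.

**Theorem 4.** *Consider regular maps $F$ with $\omega_0,\omega_2,\omega_3\le\Omega$, and starting vectors such that $\operatorname{cond}J\le\kappa$ on the set $\{x:\|F(x)\|\le\|F(x^{(0)})\|\}$, where $\kappa\ge2$.*

*(a) With a constant damping factor depending only on $\Omega$ and $\kappa$, the Newton method reaches $\|F(x)\|\le\|F(x^{(0)})\|/\kappa$ in $O(\kappa\log\kappa)$ steps, and the modified method in $O(\kappa^{1/2}\log\kappa)$ steps. The constants depend only on $\Omega$.*

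*(b) For every $\delta>0$ there are $d$ and $\Omega$ such that, for all large $\kappa$, some such problem in $\mathbb R^d$ requires more than $\kappa^{1-\delta}$ Newton steps for this reduction, for every choice of damping factors in $(0,1]$.*

**Proof.** For a modified step, Taylor expansion and (3) give, with $\Gamma=J(x)^{-1}F''(x)$,

$$\Delta=\lambda N-\tfrac12\lambda^2\Gamma(N,N)+O(\lambda^3\|N\|^3),$$

$$J(x)^{-1}F(x^+)=-N+\Delta+\tfrac12\Gamma(\Delta,\Delta)+O(\|\Delta\|^3).$$

Since $\|N\|\le\Omega$, it follows that $R(\lambda)\le C\lambda^{p+1}\|N\|$, with $p=2$ for the modified method, $p=1$ for the Newton method, and $C=C(\Omega)\ge1$. On the level set, $\|J\|\,\|N\|\le\kappa\|F\|$. Hence

$$\|F(x^+)\|\le(1-\lambda+C\kappa\lambda^{p+1})\|F(x)\|.$$

For $\lambda=(2C\kappa)^{-1/p}$ the factor is $1-\lambda/2$. This proves (a).

For (b), use Case 2 of Lemma 2 with $a>\max\{4,4/\delta\}$. Here $\|F(x^{(0)})\|=\sinh2L\le e^{aL}$. By (11), the hypothesis holds if $L$ is defined by $\kappa=C'e^{aL}$ with a suitable constant $C'\ge1$. The required reduction then implies $\|F(x)\|\le1$. By Hölder's inequality, every iteration with at most $e^{(a-4)L}$ steps satisfies (12), and so it cannot achieve this. For large $\kappa$ we have $e^{(a-4)L}\ge\kappa^{1-\delta}$. □

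A modified step costs at most about as much as two Newton steps. On the problems in (b) with $\delta<1/2$, the damped modified method thus beats the best damped Newton method by a factor of order at least $\kappa^{1/2-\delta}/\log\kappa$. This gives a worst-case answer to the question raised in [7]. The gain comes from the smaller error across the Newton paths, which is the error that ill-conditioning amplifies.

The maps (10) were built for the purpose, and they do not call into question the practical success of affine-invariant damping. We have not shown that the exponent 2 in (6) or the exponent $1/2$ in Theorem 4 is optimal, and the dimension in Theorem 4(b) grows as $\delta\to0$. It also remains open whether similar traps occur for quadratic systems, such as the generalized Bloch equation studied in [7].
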